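# Behind the Regret: A Sharp Boltzmann Law for the Iterates of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often stochastic gradient descent (SGD) can be far from optimal on a non-smooth convex function. With step size $\eta$ and gradients bounded by $G$, the long-run fraction of iterates with excess cost at least $s\eta G^2$ is at most $e^{-2s+o(s)}$, uniformly over all convex functions in all dimensions. The constant 2 is optimal even with no noise: deterministic subgradient descent has periodic orbits that attain it.

For $\lambda$-strongly convex functions and step sizes $\frac{1}{\lambda t}$, the corresponding constant is 1, and no online algorithm has a better one. We also show that an entire infinite run contains only $O(\frac{G^2}{\lambda\varepsilon})$ iterates that are not $\varepsilon$-optimal, in expectation. This count matches the batch sample complexity, with no logarithmic factor.

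## 1 Introduction

A stochastic gradient method visits many points, and its usual guarantees describe them only in aggregate. A regret bound controls the sum of their errors, and a convergence rate controls one point computed from them. Neither says how the error is distributed among the points visited. That distribution matters when every point is used, as in online learning, and when the run is stopped at a random time.

Formally, we minimize a convex function $F$ over a convex domain $\mathcal K$, with minimizer $\mathbf x^\star$. In round $t$, SGD obtains an unbiased estimate $\hat{\mathbf g}_t$ of a subgradient at $\mathbf x_t$ and moves to
$$\mathbf x_{t+1}=\Pi_{\mathcal K}(\mathbf x_t-\eta_t\hat{\mathbf g}_t).$$
We write $\Delta_t=F(\mathbf x_t)-F(\mathbf x^\star)$ for the excess cost.

Hazan and Kale [2014] showed that for strongly convex $F$ the optimal batch error is of order $\frac1T$, while the regret $\sum_t\mathbb E[\Delta_t]$ of every online algorithm can be of order $\log T$. Their algorithms run SGD in epochs of constant step size. One of them, Random-Step-GD, keeps a uniformly random iterate of each epoch. For a long epoch, the regret bound says that the mean excess cost of this iterate is at most about $\eta G^2/2$. We ask for its *distribution*.

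There is reason to expect a heavy tail. At any prescribed time $T$, a suitable function makes $\Delta_T$ larger than the average bound by a factor of order $\log T$ [Harvey et al., 2019, Zamani and Glineur, 2025]. Our main result is that no single function can do this often. Precise assumptions are in Section 2.

**Theorem 1.** *For every $c\in(0,2)$ there is a constant $C_c$, depending only on $c$, with the following property. If $F$ is convex and the oracle is bounded by $G$, then SGD with any constant step size $\eta$ and any starting point satisfies*
$$\limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\exp\left(\frac{c\,\Delta_t}{\eta G^2}\right)\le C_c .$$
*For $s\ge1$, the long-run expected fraction of rounds with $\Delta_t\ge s\eta G^2$ is at most $\exp(-2s+O(s^{3/4}))$, with an absolute implied constant. Both bounds also hold for every stationary distribution.*

Thus the tail of the excess cost is, to leading order, no heavier than a Boltzmann factor at temperature $\eta G^2/2$. No smoothness, curvature or small-step limit is needed, and the dimension does not appear.

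One might attribute this temperature to the noise. Our second result shows that exact subgradients produce all of it.

**Theorem 2.** *For all $\eta,G,\gamma>0$ there are a convex $G$-Lipschitz function $F$ on a convex domain and a deterministic, exact subgradient oracle with the following property. The iterates started at $\mathbf x^\star$ with step size $\eta$ are periodic, and for every $s\ge0$ a fraction at least $e^{-2s}-\gamma$ of them have $\Delta_t\ge s\eta G^2$. In particular, Theorem 1 is false for $c=2$.*

For strongly convex functions and the standard decreasing step sizes, the threshold is 1. Here plain SGD is optimal among all algorithms.

**Theorem 3.** *For every $c\in(0,1)$ there is a constant $C'_c$, depending only on $c$, with the following property. If $F$ is $\lambda$-strongly convex and the oracle is bounded by $G$, then SGD with $\eta_t=\frac1{\lambda t}$ satisfies, for all $T$,*
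$$\frac1T\sum_{t=1}^T\mathbb E\exp\left(\frac{c\,\lambda t\,\Delta_t}{G^2}\right)\le C'_c .$$
*No online algorithm satisfies such a bound with $c=1$.*

Finally, let $N_\varepsilon$ be the number of rounds of an infinite run in which $\Delta_t>\varepsilon$. For this quantity we can allow general norms, heavy tails, and the weak growth condition of Hazan and Kale.

**Theorem 4.** *Assume that $F(\mathbf x)-F(\mathbf x^\star)\ge\lambda B_{\mathcal R}(\mathbf x^\star,\mathbf x)$ on $\mathcal K$, and that the oracle has $q$-th moment at most $G^q$ for some $q>2$. Then stochastic mirror descent with $\eta_t=\frac2{\lambda t}$ satisfies, for every $\varepsilon>0$,*
$$\mathbb E[N_\varepsilon]=O_q\left(\frac{G^2}{\lambda\varepsilon}\right).$$

This is the order of the number of samples needed to find even one $\varepsilon$-optimal point. By this measure the online problem is no harder than the batch problem.

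The table compares our results with the best dimension-free bounds that we know how to derive from earlier work.

| Quantity | From earlier work | Here |
|---|---|---|
| Long-run fraction of rounds with $\Delta_t\ge s\eta G^2$ | $\frac1{2s}$ (regret bound and Markov) | $e^{-2s+o(s)}$, optimal exponent |
| Fraction of $t\le T$ with $\Delta_t\ge \frac{sG^2}{\lambda t}$ | $O(\min\{\frac1s,e^{-\Omega(s/\log T)}\})$ [Rakhlin et al., 2012, Harvey et al., 2019] | $e^{-s+o(s)}$, optimal exponent |
| $\mathbb E[N_\varepsilon]$ | $O(\frac{G^2}{\lambda\varepsilon}\log\frac{G^2}{\lambda\varepsilon})$ [Harvey et al., 2019] | $O(\frac{G^2}{\lambda\varepsilon})$, optimal order |

### 1.1 Related Work

Rakhlin et al. [2012] obtained the $O(\frac1T)$ rate by suffix averaging, and Harvey et al. [2019] proved it with high probability. For the last iterate, Shamir and Zhang [2013] proved the rate $O(\frac{\log T}T)$, which Harvey et al. showed to be tight. Step sizes that depend on the horizon remove the logarithm [Jain et al., 2019, Liu and Zhou, 2024].

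Horizon-free schedules must lose a logarithmic factor, as shown by Kornowski and Shamir [2026] for convex functions and by de Feo [2026] for strongly convex ones. Those lower bounds choose a new function for each stopping time. We fix the function and let the time vary.

For constant step sizes and i.i.d. convex losses in dimension $d$, Cesari and Colomboni [2026] bound the last iterate with a fluctuation term $O(\eta G^2(d^2+d^{3/2}\log\frac {ed}\delta))$. Koren and Segal [2020] and Liu and Lu [2021] study one-dimensional examples as random walks. For smooth objectives, Azizian et al. [2024] derive a Boltzmann–Gibbs description of SGD in the small-step limit. Merad and Gaïffas [2023] prove concentration of the stationary law under smoothness and strong convexity. Counting $\varepsilon$-bad rounds follows the uniform-PAC criterion of Dann et al. [2017] and the lenient regret of Merlis and Mannor [2021].

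Our proofs borrow several ideas. Comparing an iterate with points other than $\mathbf x^\star$ is central to Shamir and Zhang [2013] and Zamani and Glineur [2025]. Davis and Drusvyatskiy [2019] use the Moreau envelope as a potential, and exponential drift arguments go back at least to Hajek [1982]. Passing from averaged bounds to an exponential tail is in the spirit of John and Nirenberg [1961]. Our lower bounds use the fresh-coordinate device of Nemirovski and Yudin [1983] and the coin-tossing instance of Hazan and Kale [2014]. To our knowledge, the potential of Section 3 and the multiscale construction of Section 5 are new.

## 2 Setup and Background

### 2.1 Stochastic Convex Optimization

The domain $\mathcal K\subseteq\mathbb R^d$ is closed and convex. We write $\mathbb E_t$ for expectation conditioned on everything before the $t$-th oracle call, and $a_+=\max\{a,0\}$. Our conventions are as follows.

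1. $F$ is convex and $G$-Lipschitz on $\mathcal K$, and attains its minimum at $\mathbf x^\star$.
2. The vector $\mathbb E_t[\hat{\mathbf g}_t]$ is a subgradient of $F$ at $\mathbf x_t$, relative to $\mathcal K$. The oracle may depend on the history, except when we speak of stationary distributions.
3. The oracle is **bounded by $G$** if $\|\hat{\mathbf g}_t\|\le G$ almost surely.
4. The norm is Euclidean, and $F$ is **$\lambda$-strongly convex** if $F-\frac\lambda2\|\cdot\|^2$ is convex.

In Theorem 4 only, the norm is arbitrary, with dual $\|\cdot\|_\star$, and the moment assumption is $\mathbb E_t\|\hat{\mathbf g}_t\|_\star^q\le G^q$. There $\mathcal R$ is a differentiable function whose Bregman divergence satisfies $B_{\mathcal R}(\mathbf y,\mathbf x)\ge\frac12\|\mathbf y-\mathbf x\|^2$. Mirror descent chooses $\mathbf x_{t+1}\in\mathcal K$ to minimize $\eta_t\hat{\mathbf g}_t\cdot\mathbf x+B_{\mathcal R}(\mathbf x,\mathbf x_t)$. It satisfies the standard inequality [see Hazan and Kale, 2014, Section 3]
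$$B_{\mathcal R}(\mathbf y,\mathbf x_{t+1})\le B_{\mathcal R}(\mathbf y,\mathbf x_t)-\eta_t\hat{\mathbf g}_t\cdot(\mathbf x_t-\mathbf y)+\tfrac12\eta_t^2\|\hat{\mathbf g}_t\|_\star^2\qquad(\mathbf y\in\mathcal K).\tag{1}$$

### 2.2 Normalization and Smoothing

Given a step size $\eta$ and a reference point $\mathbf z\in\mathcal K$, set
$$\mathcal C=\frac{\mathcal K}{\eta G},\qquad f(\mathbf u)=\frac{F(\eta G\mathbf u)-F(\mathbf z)}{\eta G^2}.\tag{2}$$
Then $f$ is 1-Lipschitz and vanishes somewhere on $\mathcal C$. If $F$ is $\lambda$-strongly convex, then $f$ is $\lambda\eta$-strongly convex. A step of SGD becomes $\mathbf u'=\Pi_{\mathcal C}(\mathbf u-\hat{\mathbf g})$, where $\|\hat{\mathbf g}\|\le1$ and $\mathbf g=\mathbb E[\hat{\mathbf g}]$ is a subgradient of $f$ at $\mathbf u$.

For $\tau>0$, the Moreau envelope of $f$ is
$$H(\mathbf w)=\min_{\mathbf y\in\mathcal C}\left\{f(\mathbf y)+\frac{\|\mathbf w-\mathbf y\|^2}{2\tau}\right\}\qquad(\mathbf w\in\mathbb R^d).$$
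Let $\mathbf y(\mathbf w)$ be the minimizer. We use the following standard facts [Bauschke and Combettes, 2011]. The function $H$ is convex and differentiable. Its gradient $\mathbf n(\mathbf w)=(\mathbf w-\mathbf y(\mathbf w))/\tau$ is $\frac1\tau$-Lipschitz, and is a subgradient of $f$ at $\mathbf y(\mathbf w)$ relative to $\mathcal C$.

**Lemma 1.** *Let $\mathbf u\in\mathcal C$, and let $\mathbf g$ be a subgradient of $f$ at $\mathbf u$. Then*
$$\|\mathbf n(\mathbf u)\|\le1,\qquad \mathbf g\cdot\mathbf n(\mathbf u)\ge\|\mathbf n(\mathbf u)\|^2,\qquad f(\mathbf u)-\tfrac\tau2\le H(\mathbf u)\le f(\mathbf u).$$

*Proof.* Write $\mathbf n=\mathbf n(\mathbf u)$ and $\mathbf y=\mathbf y(\mathbf u)$, so that $\mathbf u-\mathbf y=\tau\mathbf n$. The subgradient inequality at $\mathbf y$ gives $\tau\|\mathbf n\|^2\le f(\mathbf u)-f(\mathbf y)$. The right side is at most $\tau\|\mathbf n\|$, and also at most $\tau\,\mathbf g\cdot\mathbf n$. This proves the first two claims. Finally,
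$$f(\mathbf u)\ge H(\mathbf u)\ge f(\mathbf u)-\tau\|\mathbf n\|+\tfrac\tau2\|\mathbf n\|^2\ge f(\mathbf u)-\tfrac\tau2.\qquad\square$$

## 3 The Boltzmann Law and its Analysis

We prove the following finite-time bound, from which Theorem 1 will follow.

**Theorem 5.** *Under the assumptions of Theorem 1, for every $\mathbf z\in\mathcal K$ and every $T$,*
$$\frac1T\sum_{t=1}^T\mathbb E\exp\left(c\,\frac{F(\mathbf x_t)-F(\mathbf z)}{\eta G^2}\right)\le C_c\left(1+\frac\Gamma T\right),$$
*where*
$$\Gamma=\left(1+\frac{\|\mathbf x_1-\mathbf z\|^2}{\eta^2G^2}\right)\exp\left(c\,\frac{F(\mathbf x_1)-F(\mathbf z)}{\eta G^2}\right).$$
*For $c\in[1,2)$ we may take $\log C_c=O((2-c)^{-3})$.*

The choice $\mathbf z=\mathbf x_1$ gives $\Gamma=1$. So the law governs the rise above any iterate, over any time window, with no burn-in.

The idea is to run the usual analysis of SGD against all sublevel sets at once, giving level $s$ the weight $e^{cs}$. This yields the threshold 2, up to an error from steps that jump across levels. The error is small where the envelope $H$ is flat. Where $H$ is steep, $e^{cH}$ itself decreases in expectation, and a large multiple of it pays for the error.

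We work in the normalization (2). Fix $c>0$, $k\ge0$ and $\xi>0$ with
$$\frac c2+k\le1-\xi,\qquad\text{and set}\qquad A=\frac{100}{\xi^2},\quad\tau=\frac{10^4}{\xi^3}.\tag{3}$$
The parameter $k$ will be nonzero only in Section 3.1.

For $s,r\ge0$, let $d_s(\mathbf u)$ be the distance from $\mathbf u$ to the nonempty closed set $\{H\le s\}$, and let
$$h(\mathbf u,r)=\min_{\|\mathbf w-\mathbf u\|\le r}H(\mathbf w)=\min_{\mathbf y\in\mathcal C}\left\{f(\mathbf y)+\frac{(\|\mathbf u-\mathbf y\|-r)_+^2}{2\tau}\right\}.\tag{4}$$
Define
$$\Psi(\mathbf u)=\frac c2\int_0^\infty e^{cs}d_s(\mathbf u)^2\,ds=\int_0^\infty\big(e^{ch(\mathbf u,r)}-1\big)_+\,r\,dr.\tag{5}$$
The two integrals agree by Fubini's theorem, because $h(\mathbf u,r)>s$ exactly when $r<d_s(\mathbf u)$. Also define
$$W=e^{cH},\qquad V=e^{cH+ck\|\mathbf n\|^2},\qquad\Phi=\Psi+AW.$$
The function $\Phi$ is our potential.

Projection onto $\mathcal C$ does not increase the distance to any point of $\mathcal C$. By (4) and (5), it therefore increases neither $H$ nor $\Psi$.

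The next three lemmas concern one step from a fixed $\mathbf u\in\mathcal C$. In them $H$, $W$ and $\mathbf n$ without an argument are evaluated at $\mathbf u$, and $p=\|\mathbf n\|\le1$. Smoothness of the envelope gives
$$H(\mathbf u')\le H(\mathbf u-\hat{\mathbf g})\le H-\hat{\mathbf g}\cdot\mathbf n+\frac1{2\tau}.\tag{6}$$

**Lemma 2.** *We have*
$$\mathbb E[\Psi(\mathbf u')]\le\Psi(\mathbf u)+W\left(-\frac1c+\frac12+7p+\frac4\tau\right)+\frac1c+H_+ .$$

*Proof.* Let $b=p+\frac1{2\tau}$. We claim that for every $s\ge0$,
$$\mathbb E[d_s(\mathbf u-\hat{\mathbf g})^2]\le d_s(\mathbf u)^2-2(H-s)_++\mathbf 1\{s<H+b\}.\tag{7}$$

If $s\ge H$, then $d_s(\mathbf u)=0$, so $d_s(\mathbf u-\hat{\mathbf g})\le1$. By (6) this distance is zero when $s\ge H+b$. This proves (7) for $s\ge H$.

If $s<H$, let $r=d_s(\mathbf u)>0$. By (4) there is $\mathbf y\in\mathcal C$ with
$$f(\mathbf y)+\frac{(\|\mathbf u-\mathbf y\|-r)_+^2}{2\tau}\le s.$$
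In particular $H(\mathbf y)\le f(\mathbf y)\le s$, so $\|\mathbf u-\mathbf y\|\ge r$. Put $\theta=r/\|\mathbf u-\mathbf y\|\in(0,1]$ and $\mathbf v=\theta(\mathbf u-\mathbf y)$. Using the points $\mathbf y$ and $\mathbf y+\mathbf v\in\mathcal C$ in the definition of the envelope, we get
$$H(\mathbf u-\mathbf v)\le s\qquad\text{and}\qquad H\le f(\mathbf y+\mathbf v)-f(\mathbf y)+s.$$
By convexity and the second inequality,
$$\mathbf g\cdot\mathbf v\ge\theta\,(f(\mathbf u)-f(\mathbf y))\ge f(\mathbf y+\mathbf v)-f(\mathbf y)\ge H-s.$$
By the first inequality,
$$\mathbb E[d_s(\mathbf u-\hat{\mathbf g})^2]\le\mathbb E\|\mathbf v-\hat{\mathbf g}\|^2\le r^2-2(H-s)+1.$$
This proves (7).

Now integrate (7) against $\frac c2e^{cs}\,ds$. For either sign of $H$,
$$c\int_0^\infty e^{cs}(H-s)_+\,ds\ge\frac{W-1}c-H_+ .$$
The indicator contributes at most $\frac12We^{cb}$. This is at most $W(\frac12+7b)$, since $c\le2$ and $e^{2b}\le1+14b$ for $b\le\frac32$. The lemma follows from $\Psi(\mathbf u')\le\Psi(\mathbf u-\hat{\mathbf g})$. $\square$

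**Lemma 3.** *We have $\mathbb E[V(\mathbf u')]\le W\left(1-\frac12c\xi p^2+\frac{10}\tau\right)$.*

*Proof.* The variable $\hat{\mathbf g}\cdot\mathbf n$ lies in $[-p,p]$ and has mean at least $p^2$, by Lemma 1. Hoeffding's lemma gives
$$\mathbb E[e^{-c\,\hat{\mathbf g}\cdot\mathbf n}]\le e^{-cp^2+c^2p^2/2}.$$
The gradients $\mathbf n$ and $\mathbf n(\mathbf u')$ have norm at most 1 and differ by at most $\frac1\tau$. Hence $\|\mathbf n(\mathbf u')\|^2\le p^2+\frac2\tau$. Together with (6) and (3), this gives
$$\mathbb E[V(\mathbf u')]\le W\exp\left(-c\Big(1-\frac c2-k\Big)p^2+\frac5\tau\right)\le We^{-c\xi p^2}e^{5/\tau}.$$
Since $c\xi\le c(1-\frac c2)\le\frac12$, we conclude using $e^{-x}\le1-\frac x2$ and $e^x\le1+2x$ on $[0,1]$. $\square$

Combining the two gives the key lemma.

**Lemma 4.** *With $M=\frac1c\left(1+\log\frac8{c\xi}\right)$,*
$$\mathbb E\left[\Psi(\mathbf u')+\Big(A+\frac kc\Big)V(\mathbf u')\right]\le\Phi(\mathbf u)-\frac\xi8W+M.$$

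*Proof.* By Lemmas 2 and 3 and by (3), the left side is at most
$$\Phi(\mathbf u)+\frac Wc\left(-\xi+7cp-\frac{A\xi}2(cp)^2+\frac{18+20A}\tau\right)+\frac1c+H_+ .$$
We have $7cp-\frac{A\xi}2(cp)^2\le\frac{49}{2A\xi}\le\frac\xi4$ and $\frac{18+20A}\tau\le\frac\xi4$. So the middle term is at most $-\frac{\xi}{2c}W\le-\frac\xi4W$. Maximizing over $H$ shows that $\frac1c+H_+-\frac\xi8e^{cH}\le M$. $\square$

*Proof of Theorem 5.* Take $k=0$ and $\xi=1-\frac c2$, so that $V=W$. Let $\mathbf u_t=\mathbf x_t/(\eta G)$. Summing Lemma 4 over $t$ and using $\Phi\ge0$,
$$\frac\xi8\sum_{t=1}^T\mathbb E[W(\mathbf u_t)]\le\Phi(\mathbf u_1)+MT.$$
The distance $d_s(\mathbf u_1)$ is at most $\|\mathbf x_1-\mathbf z\|/(\eta G)$, and it vanishes for $s\ge H(\mathbf u_1)$. Since $H(\mathbf u_1)\le f(\mathbf u_1)$, it follows that $\Phi(\mathbf u_1)\le A\Gamma$. By Lemma 1, $e^{cf}\le e^\tau W$ on $\mathcal C$. The theorem follows with $C_c=8e^\tau\max\{A,M\}/\xi$. $\square$

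*Proof of Theorem 1.* Take $\mathbf z=\mathbf x^\star$ and let $T\to\infty$. For the tail bound we may assume $s\ge16$, and we apply Markov's inequality with $c=2-2s^{-1/4}$. For a stationary distribution, truncate the exponential at a finite height and average over a stationary starting point. The reverse Fatou lemma bounds the truncated moment by $C_c$, and monotone convergence removes the truncation. $\square$

### 3.1 Decreasing Step Sizes

We now prove the upper bound of Theorem 3. Reducing the step size changes the normalization (2). The next lemma bounds the resulting change in the potential.

**Lemma 5.** *Let $f$ be $\mu$-strongly convex with minimum value 0, where $0<\mu\le1$. Let $\omega=1+\mu$, and let $\tilde\Phi$ be the potential built with the same parameters from $\tilde f(\mathbf w)=\omega f(\mathbf w/\omega)$ on $\omega\mathcal C$. If $k\ge\frac12+\frac32\mu\tau$, then for all $\mathbf u\in\mathcal C$,*
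$$\tilde\Phi(\omega\mathbf u)\le\omega^2\left(\Psi(\mathbf u)+\Big(A+\frac kc\Big)V(\mathbf u)\right).$$

*Proof.* For any $\mathbf w$, the vector $\mathbf n(\mathbf w)$ is a subgradient at $\mathbf y(\mathbf w)$. Strong convexity therefore gives $f(\mathbf y(\mathbf w))\le\|\mathbf n(\mathbf w)\|^2/(2\mu)$. Using the point $\omega\mathbf y(\mathbf w)$ in the definition of $\tilde H$,
$$\tilde H(\omega\mathbf w)\le H(\mathbf w)+\mu f(\mathbf y(\mathbf w))+(\omega^2-1)\frac\tau2\|\mathbf n(\mathbf w)\|^2\le H(\mathbf w)+k\|\mathbf n(\mathbf w)\|^2.\tag{8}$$
In particular $\tilde W(\omega\mathbf u)\le V(\mathbf u)$.

To bound $\tilde\Psi$, write $h(r)=h(\mathbf u,r)\ge0$. Let $\mathbf w_r$ minimize $H$ on the ball of radius $r$ about $\mathbf u$, and let $\nu(r)=\|\mathbf n(\mathbf w_r)\|$. First-order optimality gives $\mathbf n(\mathbf w_r)\cdot(\mathbf u-\mathbf w_r)=r\nu(r)$. By convexity of $H$,
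$$h(r')\ge h(r)-\nu(r)(r'-r)\qquad\text{for all }r'\ge0.$$
Thus $h$ is convex and $h'=-\nu$ almost everywhere. Taking $r'=0$, we also get
$$r\nu(r)\le H(\mathbf u)-h(r)\le r\|\mathbf n(\mathbf u)\|.$$
Hence $\nu\le\|\mathbf n(\mathbf u)\|$, and the substitution $s=h(r)$ gives
$$\int_0^\infty e^{ch}\nu^2\,r\,dr\le\int_0^\infty e^{ch}\,(H(\mathbf u)-h)\,(-h')\,dr=\int_0^{H(\mathbf u)}e^{cs}(H(\mathbf u)-s)\,ds\le\frac{W(\mathbf u)}{c^2}.$$
By (8), $\tilde h(\omega\mathbf u,\omega r)\le h(r)+k\nu(r)^2$. Using the second formula in (5) and $e^x-1\le xe^x$,
$$\frac{\tilde\Psi(\omega\mathbf u)}{\omega^2}\le\Psi(\mathbf u)+ck\,e^{ck\|\mathbf n(\mathbf u)\|^2}\int_0^\infty e^{ch}\nu^2\,r\,dr\le\Psi(\mathbf u)+\frac kcV(\mathbf u).\qquad\square$$

The following bound will absorb the factor $\omega^2$.

**Lemma 6.** *Let $f$ be $\mu$-strongly convex with minimum value 0, and let $\mu\tau\le1$. Then at every point, $\mu\Psi\le\min\{2H,\frac4{c^2H}\}\,W$.*

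*Proof.* Let $\mathbf u^\star$ minimize $f$, so that $H(\mathbf u^\star)=0$. Fix $\mathbf u$ with $H=H(\mathbf u)>0$, as otherwise $\Psi(\mathbf u)=0$. Since $\frac1\tau\ge\mu$,
$$H\ge\min_{\mathbf y}\frac\mu2\left(\|\mathbf y-\mathbf u^\star\|^2+\|\mathbf u-\mathbf y\|^2\right)=\frac\mu4\|\mathbf u-\mathbf u^\star\|^2.$$
By convexity, $d_s(\mathbf u)\le(1-\frac sH)\|\mathbf u-\mathbf u^\star\|$ for $s\le H$. Hence
$$\mu\Psi(\mathbf u)\le\frac{2c}H\int_0^He^{cs}(H-s)^2\,ds.$$
The integral is at most $H^2W/c$, and also at most $2W/c^3$. $\square$

*Proof of the upper bound in Theorem 3.* Take $\xi=\frac{1-c}4$ and $k=\frac12+\xi$, which satisfy (3). In round $t$ use the normalization (2) with $\eta=\eta_t$ and $\mathbf z=\mathbf x^\star$, and mark the resulting objects with a subscript $t$. With $\mathbf u_t=\mathbf x_t/(\eta_tG)$, we have $f_t(\mathbf u_t)=\lambda t\Delta_t/G^2$.

The function $f_t$ is $\mu$-strongly convex with $\mu=\frac1t$. In the notation of Lemma 5, $f_{t+1}=\tilde f_t$ and $\mathbf u_{t+1}=\omega\mathbf u_t'$.

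Let $t\ge t_0:=\lceil2\tau/\xi\rceil$. Then Lemmas 5 and 6 apply, and $3\mu A\le\frac\xi{32}$. By Lemmas 4 and 5, and since $1\le\omega^2\le1+3\mu\le4$,
$$\mathbb E_t[\Phi_{t+1}(\mathbf u_{t+1})]\le(1+3\mu)\Phi_t(\mathbf u_t)-\frac\xi8W_t(\mathbf u_t)+4M.$$
By Lemma 6, $3\mu\Psi_t\le\frac\xi{32}W_t$ wherever $H_t\ge\frac{384}{c^2\xi}$. Elsewhere the same lemma bounds $3\mu\Psi_t$ in terms of $c$. So for a constant $M'$ depending only on $c$,
$$\mathbb E_t[\Phi_{t+1}(\mathbf u_{t+1})]\le\Phi_t(\mathbf u_t)-\frac\xi{16}W_t(\mathbf u_t)+M'.\tag{9}$$

It remains to handle the first rounds. At distance $r$ from its minimizer, $\frac\mu2r^2\le f_t\le r$, so $f_t\le2t$ on its domain. Hence the first $t_0$ terms of the sum in Theorem 3 are bounded in terms of $c$. By Lemma 6, so is $\Phi_{t_0}(\mathbf u_{t_0})$. Summing (9) from $t_0$ to $T$ and using $e^{cf_t}\le e^\tau W_t$ completes the proof. $\square$

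## 4 High Probability Bounds and the Number of Bad Rounds

Markov's inequality turns Theorem 3 into two guarantees for plain SGD.

**Corollary 1.** *In the setting of Theorem 3, let $c,\delta\in(0,1)$. Let $J$ be uniform on $\{\lceil T/2\rceil,\dots,T\}$ and independent of the run. Each of the following holds with probability at least $1-\delta$:*
$$\Delta_J\le\frac{G^2\log(2C'_c/\delta)}{c\lambda J};\qquad\qquad\Delta_t\le\frac{G^2\log(C'_cT/\delta)}{c\lambda t}\quad\text{for all }t\le T.$$

The second bound contains the sum $\log T+\log\frac1\delta$, where the last-iterate bound of Harvey et al. [2019] has the product. It also explains their $\log T$ lower bound as the size of the largest of $T$ values with an exponential tail.

The first bound gives a pure gradient-step method with a high-probability guarantee. Hazan and Kale [2014] remark that an analogue of Random-Step-GD has such a guarantee. The literal analogue does not, because its epochs can be cut short.

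To see this, take $F(x)=\frac\lambda2x^2$ on $[0,\frac G\lambda]$, exact gradients, $x_1=\frac G\lambda$, and their value $\eta_1=\frac1{3\lambda}$. With probability $e^{-O(\log^2T)}$, each of the first $\lceil\log_2T\rceil$ epochs lasts one step. All the step sizes then sum to at most $\frac1\lambda$, and the final error is $\Omega(G^2/\lambda)$. Their bound at this confidence level would be $O(\frac{G^2\log^2T}{\lambda T})$.

For counting bad rounds, a single sublevel set suffices and no smoothing is needed. This is why the argument works in any norm.

*Proof of Theorem 4.* Write $\Delta(\mathbf x)=F(\mathbf x)-F(\mathbf x^\star)$ and $b_t=\mathbb E[B_{\mathcal R}(\mathbf x^\star,\mathbf x_t)]$. From $\frac\lambda2\|\mathbf x-\mathbf x^\star\|^2\le\Delta(\mathbf x)\le G\|\mathbf x-\mathbf x^\star\|$ we get $\Delta\le2G^2/\lambda$, and so $b_t\le2G^2/\lambda^2$. Inequality (1) with $\mathbf y=\mathbf x^\star$ gives
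$$b_{t+1}\le b_t-\eta_t\mathbb E[\Delta_t]+\tfrac12\eta_t^2G^2\le\left(1-\frac2t\right)b_t+\frac{2G^2}{\lambda^2t^2}.$$
Induction from $t=2$, followed by summation of the first inequality, shows that for all $t$,
$$b_t\le\frac{4G^2}{\lambda^2t},\qquad\sum_{i\ge t}\eta_i\mathbb E[\Delta_i]\le\frac{8G^2}{\lambda^2t}.\tag{10}$$

Let $s=\varepsilon/2$ and define
$$D(\mathbf x)=\min\{B_{\mathcal R}(\mathbf y,\mathbf x):\mathbf y\in\mathcal K,\ \Delta(\mathbf y)\le s\}.$$
If $\Delta(\mathbf x)>s$, the point $\mathbf x+\theta(\mathbf x^\star-\mathbf x)$ with $\theta=1-s/\Delta(\mathbf x)$ is feasible. Since $B_{\mathcal R}$ is convex in its first argument, $D(\mathbf x)\le\theta B_{\mathcal R}(\mathbf x^\star,\mathbf x)$. So the growth condition passes to the sublevel set:
$$\lambda D(\mathbf x)\le(\Delta(\mathbf x)-s)_+ .\tag{11}$$

Next we claim that
$$\mathbb E_t[D(\mathbf x_{t+1})]\le D(\mathbf x_t)-\eta_t(\Delta_t-s)_++\frac{\eta_t^2}2\,\mathbb E_t\Big[\|\hat{\mathbf g}_t\|_\star^2\,\mathbf 1\{\Delta_t+\eta_tG\|\hat{\mathbf g}_t\|_\star>s\}\Big].\tag{12}$$
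If $\Delta_t>s$, this follows from (1) at the minimizer defining $D(\mathbf x_t)$. Otherwise use (1) with $\mathbf y=\mathbf x_t$. It gives both $D(\mathbf x_{t+1})\le\frac12\eta_t^2\|\hat{\mathbf g}_t\|_\star^2$ and $\|\mathbf x_{t+1}-\mathbf x_t\|\le\eta_t\|\hat{\mathbf g}_t\|_\star$. By the latter, $D(\mathbf x_{t+1})=0$ whenever the indicator vanishes. This proves (12).

The event in (12) requires $\Delta_t>\frac s2$ or $\eta_tG\|\hat{\mathbf g}_t\|_\star>\frac s2$. So the last expectation in (12) is at most
$$G^2\left(\frac{2\Delta_t}s+\Big(\frac{2\eta_tG^2}s\Big)^{q-2}\right).$$
Let $t_0=\lceil\frac{G^2}{\lambda\varepsilon}\rceil$ and $U=\sum_{t=t_0}^T\mathbb E[(\Delta_t-s)_+]$. Divide (12) by $\eta_t$ and sum over $t_0\le t\le T$. Using $\frac1{\eta_t}-\frac1{\eta_{t-1}}=\frac\lambda2$ and (11), we obtain
$$U\le\frac{b_{t_0}}{\eta_{t_0}}+\frac U2+\frac{G^2}s\sum_{t\ge t_0}\eta_t\mathbb E[\Delta_t]+\sum_{t\ge t_0}\frac{G^2}{\lambda t}\left(\frac{8t_0}t\right)^{q-2}.$$
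By (10), the first and third terms are at most $2G^2/\lambda$ and $16G^2/\lambda$. The last is $O_q(G^2/\lambda)$ because $q>2$. Hence $U=O_q(G^2/\lambda)$, uniformly in $T$. A round with $\Delta_t>\varepsilon$ has $(\Delta_t-s)_+>\varepsilon/2$, so
$$\mathbb E[N_\varepsilon]\le t_0-1+\frac2\varepsilon\,O_q\left(\frac{G^2}\lambda\right)=O_q\left(\frac{G^2}{\lambda\varepsilon}\right).\qquad\square$$

## 5 Lower Bounds

We first prove Theorem 2. By rescaling we may take $\eta=G=1$.

The objective is a weighted sum of norms of blocks of coordinates. Each step shrinks every block and feeds a fresh coordinate into one of them. A block that is fed in a fraction $p$ of the rounds builds up a cost of about $p/2$. If it changes slowly, it keeps that cost while the remaining rounds feed faster blocks. Nesting $i$ such blocks gives cost about $ip/2$ in a fraction about $(1-p)^i$ of the rounds.

**The construction.** Let $m\ge2$ be an integer, and let $L$ be a multiple of $m$ that is large in terms of $m$. Set
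$$p=\frac1m,\qquad\sigma=1-p,\qquad\kappa=\frac{p\sigma^3}2,\qquad K=m^2,\qquad\alpha=L^{-1/2},\qquad T=L^{2(K+1)}.$$
Number the rounds from 0. Write each $t<T$ in base $L^2$ with digits $\delta_0(t),\dots,\delta_K(t)$, most significant first. The digit $\delta_j$ has period $P_j=L^{2(K-j+1)}$. Let $j(t)$ be the least $j\ge1$ with $\delta_j(t)<pL^2$, and let $j(t)=K$ if there is none.

Let $\mathcal K$ be the nonnegative orthant of $\mathbb R^T$, with standard basis $\mathbf e_0,\dots,\mathbf e_{T-1}$. Let $\mathbf x^{(j)}$ be the part of $\mathbf x$ on the coordinates $i$ with $j(i)=j$. Define
$$F(\mathbf x)=\sum_{j=1}^Ka_j\|\mathbf x^{(j)}\|+\sigma\max_i\,(-\mathbf e_i\cdot\mathbf x)_+,\qquad a_j=\sqrt{\alpha/P_j}.$$
This function is convex and has minimum value 0 at the origin. Its Lipschitz constant is at most $\sigma+\sqrt{K\alpha}$, which is at most 1 for large $L$.

Start at $\mathbf x_0=\mathbf 0$ and use
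$$\mathbf g_t=\sum_{j:\ \mathbf x_t^{(j)}\ne\mathbf 0}a_j\frac{\mathbf x_t^{(j)}}{\|\mathbf x_t^{(j)}\|}-\sigma\mathbf e_t,$$
omitting the last term once $t\ge T$. This is a subgradient, because coordinate $t$ of $\mathbf x_t$ is still zero. The projected step multiplies each nonzero block by $(1-a_j/\|\mathbf x_t^{(j)}\|)_+$. If $t<T$, it also adds $\sigma\mathbf e_t$, and we say that round $t$ *feeds* block $j(t)$.

**Lemma 7.** *The iterates first return to the origin at a time $T'$ with $T<T'\le T+\lceil TL^{-3/4}\rceil$. The points $\mathbf x_0,\dots,\mathbf x_{T'-1}$ are distinct.*

*Proof.* Every round before $T$ feeds a block, so $\mathbf x_1,\dots,\mathbf x_T$ are nonzero. At time $T$ each block has norm at most $\sqrt T$. It then loses at least $a_1$ per round until it vanishes, and $\sqrt T/a_1=TL^{-3/4}$.

Suppose two nonzero iterates are equal, and pick a block that is nonzero in them. Its last nonzero coordinate records the last round that fed it. So it was not fed between the two times, and its norm strictly decreased. This is a contradiction. $\square$

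We may therefore define an oracle that depends only on the query point. It returns $\mathbf g_t$ at $\mathbf x_t$ for $t<T'$, and an arbitrary subgradient elsewhere. The resulting orbit has period $T'$.

**Lemma 8.** *Let $t<T$ and $1\le j\le K$. If $\delta_0(t),\dots,\delta_{j-1}(t)$ are all at least $pL^2+L$, then $a_j\|\mathbf x_t^{(j)}\|\ge\kappa-\alpha$.*

*Proof.* Write $a=a_j$, $P=P_j$ and $v_i=a\|\mathbf x_i^{(j)}\|$. Since $(r-a)_+^2\ge r^2-2ar$ for $r\ge0$,
$$v_{i+1}\ge v_i-a^2,\qquad v_{i+1}^2\ge v_i^2-2a^2v_i+a^2\sigma^2\,\mathbf 1\{j(i)=j\}.\tag{13}$$

Throughout the window $[t-LP,t]$, the digits $\delta_0,\dots,\delta_{j-1}$ are at least $pL^2$. So among any $P$ consecutive rounds of the window, at least $pP$ feed block $j$. If $v_i\le\kappa$ in all of these $P$ rounds, then by (13) they increase $v^2$ by at least
$$\alpha(p\sigma^2-2\kappa)=\alpha p^2\sigma^2.$$

For large $L$ we have $L\alpha p^2\sigma^2>\kappa^2$. So $v$ exceeds $\kappa$ somewhere in the window. Let $t'$ be the last such time. If $t'=t$, we are done.

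Otherwise write $t-t'=\ell+nP$ with $1\le\ell\le P$ and an integer $n\ge0$. By (13), $v_{t'+\ell}\ge\kappa-a^2P=\kappa-\alpha$. Each of the remaining $n$ stretches of $P$ rounds increases $v$. $\square$

*Proof of Theorem 2.* Let $0\le i\le K$. By Lemma 8, $F(\mathbf x_t)\ge i(\kappa-\alpha)$ whenever the first $i$ digits of $t$ are at least $pL^2+L$. This holds for a fraction $(1-p-\frac1L)^i$ of the rounds $t<T$. So for $0\le s\le K(\kappa-\alpha)$, the fraction of the orbit on which $F\ge s$ is at least
$$\frac T{T'}\left(1-p-\frac1L\right)^{1+s/(\kappa-\alpha)}.$$
Let $L\to\infty$ and then $m\to\infty$. This expression tends to $e^{-2s}$ uniformly on bounded sets of $s$, and $K\kappa\to\infty$. For $s\ge\frac12\log\frac1\gamma$ there is nothing to prove, so the first claim follows.

For $\gamma<1$, the average of $e^{2F}$ over the orbit is then at least
$$1+\int_0^\infty2e^{2s}(e^{-2s}-\gamma)_+\,ds\ge\log\frac1\gamma .$$
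This is unbounded as $\gamma\to0$, so Theorem 1 fails at $c=2$. $\square$

### 5.1 Lower Bounds for All Online Algorithms

Fix $\beta\in(0,\frac12]$, and let $\mathcal K=[-\beta,\beta]$. In round $t$ the cost function is $\frac12(x-X_t)^2$, where the $X_t\in\{-1,1\}$ are independent with mean $\theta\in\mathcal K$. Then $\Delta_t=\frac12(x_t-\theta)^2$, $\lambda=1$ and $G=1+\beta$. Other values of $\lambda$ and $G$ follow by rescaling.

Let $\mathrm{RE}(a\|\theta)$ be the relative entropy between signs with means $a$ and $\theta$. Its second derivative in $a$ is $\frac1{1-a^2}$. So for $a,\theta\in\mathcal K$,
$$\frac{(a-\theta)^2}2\le\mathrm{RE}(a\|\theta)\le\frac{(a-\theta)^2}{2(1-\beta^2)}.\tag{14}$$

*Proof of the lower bound in Theorem 3.* Draw $\theta$ uniformly from $\mathcal K$. Condition on the algorithm's random seed and on $X_1,\dots,X_t$, which together determine $x_t$. Let $a$ be the mean of these $t$ signs. The posterior density of $\theta$ on $\mathcal K$ is proportional to $e^{-t\,\mathrm{RE}(a\|\theta)}$.

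Suppose that $|a|\le\frac\beta2$ and $t\ge4/\beta^3$. Then $\ell:=(\beta t)^{-1/2}\le\frac\beta2$. By (14), the posterior expectation of $e^{t\Delta_t/G^2}$ is at least
$$\sqrt{\frac t{2\pi}}\int_{-\ell}^{\ell}\exp\left(\frac{t(x_t-a-w)^2}{2G^2}-\frac{tw^2}{2(1-\beta^2)}\right)dw\ \ge\ \sqrt{\frac t{2\pi}}\int_{-\ell}^{\ell}e^{-\beta tw^2}\,dw\ \ge\ \frac1{4\sqrt\beta}.$$
For the first inequality, pair $w$ with $-w$, apply the AM–GM inequality, and use $\frac1{1-\beta^2}-\frac1{(1+\beta)^2}\le2\beta$.

The probability that $|a|\le\frac\beta2$ tends to $\frac12$ as $t\to\infty$. So for large $T$, some $\theta$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\big[e^{t\Delta_t/G^2}\big]\ge\frac1{9\sqrt\beta}.$$
Since $\beta$ can be arbitrarily small, no uniform bound holds at $c=1$. $\square$

The order in Theorem 4 is also optimal, by the two-point argument of Hazan and Kale [2014]. Take $\beta=\frac12$, $\varepsilon\le\frac1{22}$ and $\theta=\pm2\sqrt\varepsilon$. No point is $\varepsilon$-optimal for both signs of $\theta$. For $t\le\frac1{22\varepsilon}$, (14) and Pinsker's inequality bound the total variation distance between the two histories by $\frac12$. In each such round, the two probabilities that $\Delta_t>\varepsilon$ therefore sum to at least $\frac12$. So for every algorithm, one of the two instances has $\mathbb E[N_\varepsilon]\ge\frac14\lfloor\frac1{22\varepsilon}\rfloor$.

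## 6 Conclusions

The quantity $\eta G^2/2$ in the regret bound of SGD controls more than the mean excess cost. It is also the exact scale of the worst-case exponential tail of the excess cost along the run, and deterministic subgradient descent already attains it. For strongly convex functions, plain SGD has the best tail exponent of any online algorithm, and it plays the optimal order of $\varepsilon$-bad rounds.

Some questions are not settled here. Our constants $C_c$ are very large, and we do not know whether the correction $O(s^{3/4})$ in Theorem 1 can be replaced by $O(1)$. The sharp thresholds use the Euclidean norm and almost surely bounded gradients, and their analogues for mirror descent remain to be found. Finally, the noiseless construction needs a very high dimension. How many dimensions are needed to follow the Boltzmann tail up to level $s$?
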